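# The Capacity of a Payment Scheme: Optimal Deposits under Noisy Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A payment scheme enforces a protocol by fining the players according to what it observes of their play. We study games of perfect information with $T$ binary moves, where the scheme sees each move flipped independently with a known probability $\varepsilon\in(0,\frac12)$. Every deviation, in every subgame, must cost every player a fixed amount. The players may be asked to make extra moves that have no effect on the game. These pass through the same noise and must be incentivized as well. We determine the worst-case deposit in terms of the rate $R=T/N$, where $N$ is the total number of moves. If $R$ is below the Shannon capacity of the channel, the deposit is $\Theta(T^{3/2})$. If $R$ lies strictly between the capacity and $1$, it is $2^{(E(R)+o(1))N}$ for an explicit positive function $E$. The exponential lower bound holds for almost all honest strategies of a fixed game, even if only unilateral deviations must be deterred.

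## 1 Introduction

Deposits are a standard way to make rational parties follow a protocol. Each party locks up some money, and a contract decides afterwards how much to return. The contract often sees the interaction only through an unreliable oracle. Since the money must be locked up in advance, it matters how quickly the deposit grows with the length of the protocol.

Schwartzbach [Sch21] introduced a general model of this situation. A game emits a random symbol, and a *payment scheme* charges the players as a function of that symbol. He shows that arbitrary utilities can be implemented exactly when the matrix of emission probabilities is left-invertible, and regards this case as trivial.

Invertibility does not control the size of the payments. Suppose that an oracle which errs with probability $\varepsilon$, like the one in the commerce example of [Sch21], reports each of $T$ binary moves. The emission matrix is invertible, yet a simple protocol needs deposits of order $(1-2\varepsilon)^{-T}$ (Proposition 1).

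The usual remedy for noise is redundancy. The players know what happened, so they could announce parity bits that help the contract decode. But the encoder is then an interested party, who may encode a false history or send something that is not a codeword. Each announcement is a new move that needs its own incentives. This leads to our question.

> *How much redundancy must be added to an arbitrary protocol before a noisy observer can enforce it with small deposits, and what does it cost to add less?*

### 1.1 Related Work

**Payment Schemes and Rational Proofs.** The closest work is [Sch21], whose model and security notion we use. Its lower bound on deposits has a term inversely proportional to the number of observable symbols, which is exponentially small here. Rational proofs [AM12] use rewards to elicit the result of a computation. For shallow circuits they work with a verifier that reads very little of the input [GHRV14]. We put no restriction on the complexity of the honest strategy.

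**Economics.** Noise limits how many independent actions can strongly influence a bounded reward [FLP98, AS00, SW23]. Our polynomial lower bound applies this idea. Sugaya and Wolitzky [SW] relate cooperation in large populations to channel capacity per player. Announcements have long been used to compensate for poor monitoring in repeated games [KM98]. Le Treust and Lasaulce [LL12] improve a monitoring structure by coding, but their encoder is an additional party who observes the play. Ours is a player.

**Information Theory.** Our threshold is Shannon's capacity [Sha48]. In interactive coding [Sch96] the noise lies between the parties, whereas here it lies between them and an observer. The first piece of our exponent agrees with the strong converse exponent [Ari73, DK79]. The first two pieces agree with the soft-covering exponent of random codes [YC19], and the third exceeds it. Our counting argument resembles the converse for identification in [HV93]. The conditioning of the noise operator on arbitrary sparse sets is studied in population recovery [DST16], whereas we need the best-conditioned sets of a given size. We are not aware of an earlier determination of either the threshold or the exponent for deposits.

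### 1.2 Our Contributions

Fix the number of players, the noise level $\varepsilon\in(0,\frac12)$ and the amount $\delta>0$ that a deviation must cost. Let $h$ be the binary entropy, and put
$$\rho=1-2\varepsilon,\qquad C=1-h(\varepsilon).$$
We consider games of perfect information with $T$ binary moves, utilities in $[0,1]$ and a pure honest strategy profile. Announcements bring the total number of moves to $N=\lfloor T/R\rfloor$.

**Theorem 1 (Informal).** *For every fixed $R<C$, every such game can be secured against all coalitions, in all subgames, with deposits $O(T^{3/2})$. Some games need $\Omega(T^{3/2})$, however many announcements are allowed.*

Without noise the answer is $\Theta(T)$, so below capacity the noise costs a factor of order $\sqrt T$.

Above capacity we find the exact exponent. Let $h^{-1}$ take values in $[0,\frac12]$, and let $\mathrm{KL}$ be the binary relative entropy. Set
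$$r_2=\frac{\varepsilon^2}{\varepsilon^2+(1-\varepsilon)^2},\qquad w_2=\frac{\rho^2}{1+\rho^2},\qquad R_1=1-h(r_2),\qquad R_2=h(w_2),$$
and define
$$E(R)=\begin{cases}\mathrm{KL}\big(h^{-1}(1-R)\,\|\,\varepsilon\big)& C\le R\le R_1,\\[2pt] \frac12\big(R-\log(1+\rho^2)\big)& R_1\le R\le R_2,\\[2pt] h^{-1}(R)\,\log(1/\rho)& R_2\le R<1.\end{cases}\tag{1}$$

**Theorem 2 (Informal).** *For every fixed $R\in(C,1)$, the worst-case deposit for such games is $2^{(E(R)+o(1))N}$. This holds whether security is required against single players or against all coalitions.*

For example, let $\varepsilon=0.1$. Then $0.89T$ announcements give polynomial deposits, while with $0.88T$ the worst case is exponential. Without announcements, the deposit is $1.25^T$ up to a factor $O(T)$. A small constant fraction of announcements reduces this to roughly its square root.

Section 3 defines the model and states the results formally. Sections 4 and 5 construct the schemes below and above capacity. Section 6 proves the matching lower bounds.

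## 2 Preliminaries and Notation

Logarithms are to base $2$, and bit strings are added modulo $2$. For $A\subseteq[N]$, let $\chi_A(z)=(-1)^{\sum_{j\in A}z_j}$. Inner products, $L^2$ norms and Fourier coefficients $\hat\lambda(A)=\langle\lambda,\chi_A\rangle$ refer to the uniform measure on the cube.

Throughout, $e$ is a string of independent bits, each equal to $1$ with probability $\varepsilon$. The emission matrix acts on functions by
$$(\Phi\lambda)(z)=\mathbb E\,\lambda(z+e),$$
so that $\Phi\chi_A=\rho^{|A|}\chi_A$. Asymptotic notation may hide dependence on $n,\delta,\varepsilon,R$, but not on the game.

### 2.1 Game Theory

A *game of length $T$* is a complete binary tree of depth $T$. Each internal node belongs to one of the players $P_1,\dots,P_n$, who sees all earlier moves exactly. Each leaf, or *play*, gives every player a utility in $[0,1]$. Players maximize utility minus expected payment. The *honest profile* $s^*$ prescribes a move at every internal node. We write $\mathrm{dev}(x)$ for the number of nodes at which the play $x$ departs from $s^*$.

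**Definition 1 ([Sch21]).** The honest profile has *$\delta$-strong $t$-robust security* if the following holds in every subgame and for every coalition of at most $t$ players. Suppose that the others play honestly and the coalition reaches a leaf other than the honest leaf of that subgame. Then each of its members receives at least $\delta$ less than at the honest leaf.

The weakest case is $t=1$. The strongest is $t=n$, where every player loses from every deviation.

## 3 Payment Schemes over a Noisy Channel

An *extension of length $N$* inserts $N-T$ levels of *announcements* into the game, at any positions. Each new level is assigned to one player. Announcements are binary moves that do not affect the utilities. The honest profile of the extension follows $s^*$ on the original moves, regardless of what has been announced. It may prescribe the announcements in any deterministic way. Both the extension and its honest profile may depend on the game and on $s^*$.

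After a play $z\in\{0,1\}^N$, the contract observes $y=z+e$. A *payment scheme* charges $P_i$ an amount $\lambda_i(y)$, so her expected payment is $(\Phi\lambda_i)(z)$. The scheme is *self-contained* if $\sum_i\lambda_i(y)\ge0$ for all $y$. Its *size* is $\max_i\|\lambda_i\|_\infty$. For a self-contained scheme, the size is within a factor $n$ of the largest deposit $\max_{i,y}\lambda_i(y)$.

**Definition 2.** Let $D(T,N)$ be the infimum of the numbers $D$ with the following property. Every $n$-player game of length $T$, with any honest profile, has an extension of length $N$ and a self-contained scheme of size at most $D$ that give $\delta$-strong $n$-robust security.

**Theorem 3.** *Fix $n\ge1$, $\delta>0$, $\varepsilon\in(0,\frac12)$ and $R\in(0,1)$. Let $N=\lfloor T/R\rfloor$ and $T\to\infty$.*

1. *If $R<C$, then $D(T,N)=\Theta(T^{3/2})$.*
2. *If $R>C$, then $D(T,N)=2^{(E(R)+o(1))N}$. The same holds with $1$-robust security in place of $n$-robust security.*

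Part 1 follows from Propositions 2 and 4, and part 2 from Propositions 3 and 5.

### 3.1 One Deviation at a Time

For an internal node $u$, let $z_u$ be the play through $u$ that is honest from $u$ onward. Let $z'_u$ be the play that deviates at $u$ and is honest afterwards. We call a function $F$ on plays *deterring* if
$$F(z'_u)\ge F(z_u)+1\qquad\text{for every }u.$$

**Lemma 1.**

1. *If $F$ is deterring and a play $z$ through $u$ deviates $m$ times from $u$ onward, then $F(z)\ge F(z_u)+m$.*
2. *If $\Phi\lambda$ is deterring, then some self-contained scheme of size at most $2(1+\delta)\|\lambda\|_\infty$ gives $\delta$-strong $n$-robust security.*

*Proof.* Consider the plays that follow $z$ through its first $0,1,\dots,m$ deviations from $u$ onward and are then honest. Consecutive ones have the form $z_v,z'_v$, which proves part 1.

For part 2, charge every player $(1+\delta)(\lambda-\min\lambda)\ge0$. By part 1, any dishonest leaf of a subgame raises each expected payment by at least $1+\delta$. It raises each utility by at most $1$. ∎

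### 3.2 Interpolation

For $S\subseteq\{0,1\}^b$, let $\gamma(S)$ be the least number such that every $f:S\to[-1,1]$ agrees on $S$ with $\Phi\lambda$ for some $\lambda$ with $\|\lambda\|_\infty\le\gamma(S)$. This quantity is monotone in $S$. It is unchanged by translations and by permutations of the coordinates.

**Lemma 2.** *We have $\gamma(S\times S')\le\gamma(S)\gamma(S')$ and $\gamma(\{0,1\}^b)\le\rho^{-b}$.*

*Proof.* Given $f$ on $S\times S'$, interpolate $f(\cdot,z')$ for each $z'\in S'$. This gives functions $g(\cdot,z')$ bounded by $\gamma(S)$. Then interpolate $g(y,\cdot)$ for each $y$. The noise in the two factors is independent, so the result interpolates $f$.

On one bit, the values $a_0\pm a_1$ with $|a_0|+|a_1|\le1$ are interpolated by $a_0\pm a_1/\rho$. The second claim follows by taking products. ∎

### 3.3 Example: No Announcements

**Proposition 1.** $\frac\delta2\,\rho^{-T}\le D(T,T)\le2(1+\delta)\,T\rho^{-T}$.

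*Proof.* The function $\mathrm{dev}$ is deterring and bounded by $T$, so Lemmas 1 and 2 give the upper bound.

For the lower bound, let all utilities be zero and let $P_1$ make every move. Prescribe the last move to be the parity of the earlier ones. Each odd leaf must then cost $P_1$ at least $\delta$ more than its even sibling. Hence
$$-\delta/2\ge\langle\Phi\lambda_1,\chi_{[T]}\rangle=\rho^T\hat\lambda_1([T])\ge-\rho^T\|\lambda_1\|_\infty.\qquad∎$$

## 4 Payments Below Capacity

In both of our constructions, $P_1$ makes all the announcements after the game has ended.

### 4.1 Codes with Local Checks

A code is *systematic* if it has the form $\{(x,\varphi(x)):x\in\{0,1\}^a\}$. We use three facts from coding theory.

* **(F1)** [Sha48, Eli55]. For $R'<C$ and $\eta>0$, some systematic linear code of rate at least $R'$ has error probability at most $\eta$ on every codeword.
* **(F2)** [SS96]. For every $\beta>0$ there is $\eta>0$ such that, for all large $T$, the following exists: a binary matrix $H$ with $T$ columns, at most $\beta T$ rows, and $O_\beta(1)$ ones in each row and column, for which $Hv$ determines $v$ among the vectors of weight at most $\eta T$.
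* **(F3)** [Spi96]. There are binary linear codes of constant rate that correct a constant fraction of errors and are encoded by linear-size circuits of XOR gates with fan-in two.

**Lemma 3.** *Let $R<C$. There is a constant $d$ such that, for all large $T$, there are sets $A_{T+1},\dots,A_N\subseteq[N]$ and a map $\mathrm{Dec}:\{0,1\}^N\to\{0,1\}^T$ with these properties.*

1. *The largest element of $A_j$ is $j$. Each set has at most $d$ elements, and each position lies in at most $d$ sets.*
2. *If $\chi_{A_j}(z)=1$ for all $j$, then $\mathrm{Dec}(z+e)=(z_1,\dots,z_T)$ except with probability $2^{-\Omega(T)}$.*

*Proof.* Choose $R'\in(R,C)$ and a small $\beta>0$. Take $\eta$ and $H$ from (F2). Append the following bits to $x\in\{0,1\}^T$.

* The parity bits of a fixed code from (F1), with rate at least $R'$ and error at most $\eta/2$, applied to consecutive blocks of $x$. An incomplete last block is left uncoded.
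* The syndrome $Hx$, padded with zeros to length $\lceil\beta T\rceil$.
* The value of every gate of a circuit from (F3) applied to this syndrome, in topological order. We first add copy gates to make the fan-out bounded, which keeps the size linear.
* A chain of $m$ copies of each output of the circuit.

Here $m$ depends only on $\varepsilon$. It is chosen so that the majority of $m$ noisy copies errs with probability below half the error fraction that (F3) corrects.

The total length is at most $T/R'+O_\varepsilon(\beta T)$, which is below $N$ if $\beta$ is small. Pad to length $N$ with zeros. Each appended bit $j$ is the sum of boundedly many earlier bits. Let $A_j$ consist of $j$ and those bits. This gives part 1.

By Chernoff bounds, two events hold except with probability $2^{-\Omega(T)}$. First, taking majorities and decoding the code from (F3) recovers $Hx$. Second, decoding the blocks gives a string $\hat x$ within distance $\eta T$ of $x$. Then $H(x+\hat x)$ determines $x+\hat x$, and hence $x$. ∎

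### 4.2 The Scheme

We fine the players for the deviations in the decoded play, and also for violated checks. A false announcement can change the first fine by as much as $T$. Charging $T$ for every violated check would lead to deposits of order $T^2$. We instead let this charge level off at the scale $\sqrt N$ of the noise, and fade out the first fine at the same rate.

**Proposition 2.** *If $R<C$, then $D(T,N)=O(T^{3/2})$.*

*Proof.* Use the code of Lemma 3. The honest announcement at position $j$ is the one that makes $\chi_{A_j}=1$, given the bits actually played so far. Define
$$Z(y)=\sum_{j>T}\tfrac12\big(1-\rho^{-|A_j|}\chi_{A_j}(y)\big).$$
Then $(\Phi Z)(z)$ is the number of checks that $z$ violates. Each summand is bounded by $\rho^{-d}$ and shares a coordinate with at most $d^2$ summands.

Let $\psi(a)=\sqrt N\tanh(a/\sqrt N)$. We have
$$|\psi|\le\sqrt N,\qquad 0<\psi'\le1,\qquad|\psi''|\le2\psi'/\sqrt N.\tag{2}$$
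The variable $Z(e)$ has mean $0$ and variance $O(N)$. By Chebyshev's inequality, $\omega:=\mathbb E\,\psi'(Z(e))$ is bounded below by a positive constant. Put
$$\lambda(y)=Z(y)+\frac2\omega\Big[\,2T\,\psi(Z(y))+\psi'(Z(y))\,\mathrm{dev}(\mathrm{Dec}(y))\Big].\tag{3}$$
Then $\|\lambda\|_\infty=O(T^{3/2})$. By Lemma 1, it remains to show that $F=\Phi\lambda$ is deterring for large $T$.

*Original moves.* If $u$ is a node of the original game, then $z_u$ and $z'_u$ both satisfy every check. For any such play $z$, with original moves $x$, we have $Z(z+e)=Z(e)$ identically. Lemma 3 gives
$$F(z)=F_0+2\,\mathrm{dev}(x)+O(T\,2^{-\Omega(T)}),$$
where $F_0$ does not depend on $z$. The play $z'_u$ has exactly one more deviation than $z_u$, so $F(z'_u)-F(z_u)=2-o(1)$.

*Announcements.* Suppose that $u$ chooses position $j>T$. The plays $z_u$ and $z'_u$ agree on all earlier checks and satisfy all later ones. Only $z_u$ satisfies check $j$. Writing $U=Z(z_u+e)$ and $U'=Z(z'_u+e)$, we get
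$$U'=U+X,\qquad X=\rho^{-|A_j|}\chi_{A_j}(e),\qquad \mathbb EX=1.$$
Let $U_0$ be the sum of those summands of $U$ whose sets are disjoint from $A_j$. It is independent of $X$, and both $U$ and $U'$ are within $O(1)$ of it. By (2), $\psi'(a)=(1+O(N^{-1/2}))\psi'(U_0)$ for every $a$ between $U$ and $U'$. The mean value theorem and independence now give
$$\mathbb E[\psi(U')-\psi(U)]=(1+o(1))\,\mathbb E\psi'(U_0),\qquad \mathbb E\psi'(U)=(1+o(1))\,\mathbb E\psi'(U_0),$$
uniformly in $u$.

So the deviation raises the expectation of the first term in the bracket of (3) by $(2+o(1))\,T\,\mathbb E\psi'(U_0)$. Since $0\le\mathrm{dev}\le T$, it lowers that of the second by at most $(1+o(1))\,T\,\mathbb E\psi'(U_0)$. The expectation of the bracket therefore does not decrease, while that of $Z$ increases by $1$. ∎

## 5 Payments Above Capacity

Above capacity, reliable decoding is impossible. The scheme, however, only needs its *expected* fine to be right. We therefore look for systematic codes $S$ with small $\gamma(S)$.

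### 5.1 The Exponent

For $p\in(1,2]$, put
$$r_p=\frac{\varepsilon^p}{\varepsilon^p+(1-\varepsilon)^p},\qquad c_p=p-1+\log\big(\varepsilon^p+(1-\varepsilon)^p\big).$$
As $p$ runs over $(1,2]$, the rate $1-h(r_p)$ runs over $(C,R_1]$. Substituting $r_p$ into the definitions of $h$ and $\mathrm{KL}$ gives
$$\mathrm{KL}(r_p\|\varepsilon)=\frac{(p-1)(1-h(r_p))-c_p}{p}.\tag{4}$$
We also have $c_2=\log(1+\rho^2)$ and $h(w_2)=c_2+2w_2\log(1/\rho)$. Hence the three pieces of (1) agree at their endpoints.

The inequality $R_1\le R_2$ says that $h(r_2)+h(w_2)\ge1$. This is the entropic uncertainty principle [MU88]: for a unit vector in $\mathbb R^2$, the entropy of its squared coordinates and that of its squared Hadamard coordinates sum to at least $1$. Apply it to the unit vector proportional to $(1-\varepsilon,\varepsilon)$.

Finally, let $\kappa(y)=2^b\Pr[e=y]$ be the density of the noise on $\{0,1\}^b$. For uniform $y$,
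$$(\Phi\lambda)(z)=\mathbb E_y[\lambda(y)\kappa(y+z)],\qquad\mathbb E_y\,\kappa(y)^p=2^{bc_p}.\tag{5}$$

### 5.2 Codes for Interpolation

We use the sharp form of Elton's theorem [Elt83], due to Mendelson and Vershynin.

**Theorem 4 ([MV03]).** *There is an absolute constant $c_0>0$ with the following property. Let $v_1,\dots,v_M$ lie in the unit ball of a real Banach space. Suppose that $\mathbb E\|\sum_i\sigma_iv_i\|\ge\mu M$, where $\mu>0$ and the $\sigma_i$ are independent uniform signs. Then there are $\alpha,\tau\in[c_0\mu,1]$ with $\alpha\tau\log^{1.6}(2/\tau)\ge c_0\mu$, and a set $I$ of at least $\alpha^2M$ indices, such that*
$$\Big\|\sum_{i\in I}a_iv_i\Big\|\ge\tau\sum_{i\in I}|a_i|\qquad\text{for all real }a_i.$$

Suppose that the $v_i$ are functionals on a finite-dimensional normed space $B$. By Hahn–Banach, the conclusion implies that for every $f:I\to[-1,1]$ there is $g\in B$ with $\|g\|\le1/\tau$ and $v_i(g)=f(i)$ for all $i\in I$.

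Call a pair $(R,E')$ *achievable* if there are systematic codes $S$ whose lengths $b$ tend to infinity, whose rates tend to $R$, and which satisfy $\gamma(S)\le2^{(E'+o(1))b}$. The set of achievable pairs is closed. By Lemma 2, applied to products of codes, it is also convex.

**Lemma 4.** *The pair $(R,E(R))$ is achievable for every $R\in(C,1)$.*

*Proof.* The middle piece of (1) is the segment joining the other two. By closedness and convexity, it suffices to treat the two cases below. In each case we specify a space $B$ of functions on $\{0,1\}^b$ with the supremum norm, functionals $v_z$ on $B$ of norm at most $1$, and a function $K$ with $|K|\le1$ whose translates lie in $B$. We write $\theta=v_z(K(\cdot+z))$, which does not depend on $z$.

* **Case A:** $R=1-h(r_p)$ with $1<p<2$. Let $B$ contain all functions and let $v_z(g)=(\Phi g)(z)$. Let $K$ be the indicator of the strings of weight $\lfloor r_pb\rfloor$. Then $\theta=\Pr[K(e)=1]=2^{-E(R)b+o(b)}$.
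* **Case B:** $R=h(w)$ with $w_2\le w<\frac12$. Let $j=\lfloor wb\rfloor$, let $B$ be spanned by the $\chi_A$ with $|A|=j$, and let $v_z(g)=g(z)$. Let $K$ be the average of these characters. Then $\theta=1$.

In both cases $\|K\|_2^2=2^{-Rb+o(b)}$. Let $a$ be the largest integer such that $M=2^a$ satisfies $M\|K\|_2^2\le1$. Then $a/b\to R$.

*Step 1: a random code.* Choose $\varphi:\{0,1\}^a\to\{0,1\}^{b-a}$ uniformly, and let $S$ be its graph. For each $y$, the sum $\sum_{z\in S}K(y+z)^2$ consists of independent terms in $[0,1]$ and has mean $M\|K\|_2^2\le1$. It exceeds $2b$ with probability $O(\exp(-2b))$. For large $b$, we can therefore fix $\varphi$ such that
$$\sum_{z\in S}K(y+z)^2\le2b\qquad\text{for all }y.\tag{6}$$

*Step 2: random signs.* Let $g_\sigma=\sum_{z\in S}\sigma_zK(\cdot+z)$ and $v_\sigma=\sum_{z\in S}\sigma_zv_z$. Both have norm at most $M$, and $\mathbb E\,v_\sigma(g_\sigma)=M\theta$. By (6) and Hoeffding's inequality, $\|g_\sigma\|_\infty>b^2$ has probability at most $2^{b+1}\exp(-b^3/4)$. Hence
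$$M\theta\le b^2\,\mathbb E\|v_\sigma\|+M^22^{b+1}\exp(-b^3/4).$$
For large $b$, Theorem 4 thus applies with $\mu=\theta/(2b^2)$. It gives a set $S'\subseteq S$ and numbers $\alpha,\tau$ with
$$|S'|\ge\alpha^2M,\qquad \tau\ge\alpha\tau\ge\theta\,2^{-o(b)}.\tag{7}$$

*Step 3: the set $S'$ is large and well conditioned.* We claim that $\alpha\ge2^{-o(b)}$ and $\gamma(S')\le2^{E(R)b+o(b)}$.

In Case B, the first claim follows from (7), since $\theta=1$ and $\tau\le1$. Every $f:S'\to[-1,1]$ extends to some $g\in B$ of norm at most $1/\tau$, and $g=\Phi(\rho^{-j}g)$. So $\gamma(S')\le\rho^{-j}/\tau$, which gives the second claim.

In Case A, we have $\gamma(S')\le1/\tau$, which gives the second claim. For the first, use (5) and $p\le2$ to get
$$\tau|S'|\le\mathbb E_\sigma\mathbb E_y\Big|\sum_{z\in S'}\sigma_z\kappa(y+z)\Big|\le\mathbb E_y\Big(\sum_{z\in S'}\kappa(y+z)^2\Big)^{1/2}\le\mathbb E_y\Big(\sum_{z\in S'}\kappa(y+z)^p\Big)^{1/p}\le\big(|S'|\,2^{bc_p}\big)^{1/p}.$$
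Together with (4) and $|S'|\ge\alpha^2M$, this yields
$$\tau\le(\alpha^2M)^{1/p-1}\,2^{bc_p/p}=\alpha^{2/p-2}\,\theta\,2^{o(b)}.$$
Comparing with (7), we find $\alpha^{2/p-1}\ge2^{-o(b)}$. Since $p<2$, the first claim follows.

*Step 4: covering all messages.* The message parts of $S'$ form a set $Q\subseteq\{0,1\}^a$ of density at least $\alpha^2$. Take $J=\lceil b/\alpha^2\rceil$ independent uniform translates $Q+q_i$. They all miss a given point with probability at most $\exp(-b)$, so some choice of them covers $\{0,1\}^a$.

Encode $x$ as $(x,\varphi(x+q_i),i)$, where $i$ is the first index with $x+q_i\in Q$. The index takes $\ell=\lceil\log J\rceil=o(b)$ bits. For each $i$, the first $b$ coordinates of the codewords with index $i$ lie in a translate of $S'$. Interpolate separately for each $i$, and then in the index bits as in Lemma 2. The resulting systematic code has $\gamma\le\rho^{-\ell}\gamma(S')$, and its rate $a/(b+\ell)$ tends to $R$. ∎

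### 5.3 The Scheme

The encoders from Lemma 4 have no useful structure, so enforcing one of full length could be as costly as enforcing the game. We avoid this by using them on blocks of constant length.

**Proposition 3.** *If $C<R<1$, then $D(T,N)\le2^{(E(R)+o(1))N}$.*

*Proof.* Fix $\eta>0$. Since $E$ is continuous, Lemma 4 at a slightly larger rate gives a fixed systematic code $S$ of length $b$, with $a$ message bits, such that $a/b>R$ and $\gamma(S)\le2^{(E(R)+\eta)b}$.

Split the original play $x$ into blocks of $a$ bits, leaving fewer than $a$ bits uncoded. The honest announcements are the redundant bits of each block, followed by zeros up to length $N$. By Lemma 2, some $\lambda_0$ satisfies $(\Phi\lambda_0)(z)=\mathrm{dev}(x)$ whenever $z$ is the correct encoding of $x$, and
$$\|\lambda_0\|_\infty\le D_0:=T\rho^{-a}\,2^{(E(R)+\eta)N}.$$

Whether a given announcement is wrong depends on at most $b$ coordinates of the play. By Lemma 2 again, the number of wrong announcements equals $\Phi Z$ for some $Z$ with $\|Z\|_\infty\le N\rho^{-b}$. Put
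$$\lambda=\lambda_0+(2D_0+1)Z.$$

At an original node $u$, both $z_u$ and $z'_u$ are correct encodings, so $\Phi\lambda$ increases by exactly $1$. At an announcement node, $\Phi Z$ increases by $1$ and $\Phi\lambda_0$ decreases by at most $2D_0$. Thus $\Phi\lambda$ is deterring. Finally, $\|\lambda\|_\infty=O_\eta(N^2\,2^{(E(R)+\eta)N})$. Apply Lemma 1 and let $\eta\to0$. ∎

## 6 Lower Bounds on the Size of Payments

In this section all utilities are zero, and $P_1$ makes all $T$ original moves.

### 6.1 A Bound for Every Rate

**Proposition 4.** *For all $N\ge T$, we have $D(T,N)\ge\frac{\delta}{\rho}\sqrt{\varepsilon(1-\varepsilon)/3}\;T^{3/2}$.*

*Proof.* Let $s^*$ prescribe $1$ if some earlier original move was $1$, and $0$ otherwise. Take any extension and scheme with $\delta$-strong $n$-robust security, and let $F=\Phi\lambda_1$. The coalition of all players can reach every leaf, so $F/\delta$ is deterring.

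Let $z$ be the honest play. Let $z^i$ differ from $z$ only in the $i$th original move. The play $z^i$ deviates at that move and at every later original move. By Lemma 1,
$$F(z^i)-F(z)\ge\delta(T-i+1).$$

The left side equals $\mathbb E[\lambda_1(z+e)(L_i-1)]$, where $L_i$ is the likelihood ratio of the observation under $z^i$ and under $z$. The variables $L_i-1$ depend on distinct bits of $e$. They have mean $0$ and variance $\rho^2/(\varepsilon(1-\varepsilon))$. Bessel's inequality gives
$$\frac{\delta^2T^3}3\le\sum_{i=1}^T\big(F(z^i)-F(z)\big)^2\le\frac{\rho^2}{\varepsilon(1-\varepsilon)}\,\|\lambda_1\|_\infty^2.\qquad∎$$

### 6.2 The Exponential Bound

Different honest strategies need noticeably different expected payments. We count how many such payment functions a given deposit allows.

For $D\ge1$, let $\mathcal N(D)$ be the least number of functions on $\{0,1\}^N$ such that every $\Phi\lambda$ with $\|\lambda\|_\infty\le D$ is uniformly within $1/5$ of one of them. The first bound below uses Maurey's sampling method [Pis81]. The second uses a perceptron argument, as in [Zha02].

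**Lemma 5.**

1. *For $p\in(1,2]$, we have $\log\mathcal N(D)=O\big(N^2D\,(10D\,2^{Nc_p})^{1/(p-1)}\big)$.*
2. *Let $0<w<\frac12$, and put $m_0=\sum_{j\le wN}\binom Nj$ and $V=\sum_{j>wN}\binom Nj\rho^{2j}$. Then $\log\mathcal N(D)=O\big(m_0(N+\log D)+ND^2V\big)$.*

*Proof of part 1.* Let $L=(10D\,2^{Nc_p})^{1/(p-1)}$ and $\bar\kappa=\kappa\cdot\mathbf 1[\kappa\le L]$. By (5),
$$\mathbb E_y(\kappa-\bar\kappa)\le2^{Nc_p}L^{1-p}=\frac1{10D},\qquad\mathbb E_y\,\bar\kappa^2\le2^{Nc_p}L^{2-p}=\frac L{10D}.$$
Given $\lambda$, draw $y$ uniformly, and then draw a sign $\sigma$ with mean $\lambda(y)/D$. For each $z$, the variable $D\sigma\bar\kappa(y+z)$ has mean within $1/10$ of $(\Phi\lambda)(z)$. Its absolute value and its second moment are both at most $DL$.

By Bernstein's inequality and a union bound over $z$, some list of $m=O(NDL)$ pairs $(y_i,\sigma_i)$ satisfies
$$\Big|(\Phi\lambda)(z)-\frac Dm\sum_{i=1}^m\sigma_i\bar\kappa(y_i+z)\Big|\le\frac15\qquad\text{for all }z.$$
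Such a list is described by $m(N+1)$ bits.

*Proof of part 2.* Split $\Phi\lambda$ at Fourier degree $wN$. The low part has $m_0$ coefficients, each in $[-D,D]$. Rounding them to multiples of $1/(10m_0)$ changes it by at most $1/10$. The rounded coefficients take $O(m_0(N+\log D))$ bits.

The value of the high part at $z$ is $\langle\lambda,k_z\rangle$, where
$$k_z=\sum_{|A|>wN}\rho^{|A|}\chi_A(z)\chi_A,\qquad\|k_z\|_2^2=V.$$
Start with $g=0$. As long as some $z$ has $|\langle\lambda-g,k_z\rangle|>1/10$, add $\pm k_z/(10V)$ to $g$, using the sign of that inner product. Each step lowers $\|\lambda-g\|_2^2$ by at least $1/(100V)$. So the process stops within $100D^2V$ steps, each described by $N+1$ bits. At the end, $z\mapsto\langle g,k_z\rangle$ is within $1/10$ of the high part. ∎

**Proposition 5.** *Let $C<R<1$ and $0<\eta<E(R)$. Of the $2^{2^T-1}$ choices of $s^*$, at most $2^{o(2^T)}$ admit an extension of length $N$ and a scheme of size at most $\delta\,2^{(E(R)-\eta)N}$ that give $\delta$-strong $1$-robust security.*

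*Proof.* Divide all payments by $\delta$, and put $D=2^{(E(R)-\eta)N}$. For each $s^*$ that can be secured, choose an extension and a scheme. Record the positions and owners of the announcement levels. For each player $P_i$, also record an approximation of $F_i=\Phi\lambda_i$ from the family that defines $\mathcal N(D)$. There are at most $(n+1)^N\mathcal N(D)^n$ records.

We claim that the record determines $s^*$. Suppose that two different profiles have the same record, with expected payments $F_i$ and $F'_i$. Then $\|F_i-F'_i\|_\infty\le2/5$ for all $i$. Take a deepest node at which the two extended honest profiles differ, and let $P_i$ own it. The profiles agree below this node, so its two children lead to the same two leaves $z,z'$ under both. Name them so that $z$ is honest for the first profile. Security gives
$$F_i(z')-F_i(z)\ge1,\qquad F'_i(z)-F'_i(z')\ge1.$$
Adding these gives $2\le4/5$, a contradiction.

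It remains to show that $\log\mathcal N(D)=o(2^T)$. Recall that $T=RN+O(1)$.

Suppose first that $R\le R_2$. If $R\le R_1$, choose $p$ with $R=1-h(r_p)$, and otherwise choose $p=2$. By (1) and (4), $E(R)=((p-1)R-c_p)/p$. Part 1 of Lemma 5 gives
$$\log\mathcal N(D)=O\big(N^2\,2^{(R-p\eta/(p-1))N}\big)=o(2^T).$$

Suppose next that $R>R_2$. Choose $w\in(w_2,h^{-1}(R))$ with $w\log(1/\rho)\ge E(R)-\eta$, so that $D\le\rho^{-wN}$. We have $m_0\le2^{h(w)N}$. The function $x\mapsto h(x)+2x\log\rho$ decreases on $[w_2,1]$, so $V\le N\,2^{h(w)N}\rho^{2wN}$. Part 2 of Lemma 5 gives
$$\log\mathcal N(D)=O\big(N^2\,2^{h(w)N}\big)=o(2^T),$$
because $h(w)<R$. ∎

This completes the proof of Theorem 3.

*Remark.* The exponential bound does not depend on imposing incentives off the honest path. Suppose that a lone player is shown an input $x\in\{0,1\}^T$ and makes $N-T$ moves, the first of which should be $f(x)$. The contract sees the input and the moves through the noise. Require only that, on each input, every play with the wrong answer costs at least $\delta$ more than her best play. The approximate expected payment again determines $f$, so the same bound holds for almost every Boolean function $f$.

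## 7 Conclusion and Future Work

For binary games observed through independent bit flips, Shannon capacity separates polynomial from exponential deposits, even though the encoder is itself a rational player. We determined the order of the worst-case deposit below capacity, and its exponent at every rate between capacity and $1$.

Several questions remain. We have not determined the order of the deposit at $R=C$. The hard strategies in Proposition 5 are obtained by counting, and efficiently computable strategies may need far fewer announcements. Our schemes use the exact value of $\varepsilon$, and they charge honest players a positive amount in expectation. It would be useful to minimize that charge, and to handle oracles whose error is known only approximately. Finally, the third piece of $E$ relies on the Fourier structure of bit flips, and we do not know its analogue for a general channel.
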